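# On the Optimal Rate of Stationary Algorithms for Quadratics with Spectral Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary first-order algorithm that remembers $p\ge2$ points needs about $\kappa^{1/p}\ln(1/\epsilon)$ iterations on a quadratic whose Hessian has two known eigenvalues. It needs about $\sqrt\kappa\ln(1/\epsilon)$ iterations if the eigenvalues may fill an interval. We determine what happens in between. For every compact set of possible eigenvalues and every even $p$, we find the exact optimal rate. Unless the set is an interval, we also find all optimal algorithms. They are indexed by trees with $p/2$ vertices, and for two intervals they are given by Zolotarev's rational functions. We deduce an explicit law for how memory must be shared among spectral gaps, which for clustered spectra is sharp uniformly in $p$. In particular, stationarity can square the iteration complexity, however much memory is available. We also find the exact optimal rate for $p=3$.

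**Keywords:** Stationary Iterative Methods, Heavy Ball Method, Spectral Gaps, Lower Bounds, Conformal Mapping

## 1 Introduction

Consider the task of minimizing $f(\mathbf x)=\frac12\mathbf x^\top A\mathbf x+\mathbf b^\top\mathbf x$, where the spectrum of the symmetric matrix $A$ is known to lie in a compact set $\Sigma\subset(0,\infty)$. Write $\mu=\min\Sigma$, $L=\max\Sigma$ and $\kappa=L/\mu>1$. Many algorithms for this task repeat a fixed rule

$$\mathbf x^k=\sum_{j=0}^{p-1}\Big(b_j\,\mathbf x^{k-p+j}+a_j\nabla f(\mathbf x^{k-p+j})\Big),\qquad a_j,b_j\in\mathbb R,\quad \sum_j b_j=1. \tag{1}$$

In the terminology of Arjevani, Shalev-Shwartz and Shamir (2015), these are the $p$-SCLI algorithms with linear coefficient matrices, and the memory $p$ is the *lifting factor*. The characteristic polynomial of (1) is

$$\ell(\lambda,\eta)=\lambda^p-\sum_{j=0}^{p-1}(a_j\eta+b_j)\lambda^j=q(\lambda)-\eta\,r(\lambda).$$

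The *rate* $\rho$ of the algorithm is the largest modulus of a root of $\ell(\cdot,\eta)$ over $\eta\in\Sigma$. In the worst case the error decays like $\rho^{k+o(k)}$. Let $\rho_p(\Sigma)$ be the best rate with lifting factor $p$, and put

$$T_p(\Sigma)=\frac{1+\rho_p(\Sigma)}{1-\rho_p(\Sigma)} .$$

For ill-conditioned problems, accuracy $\epsilon\to0$ thus takes about $\frac12T_p\ln(1/\epsilon)$ iterations.

The lower bound of Arjevani et al. (2015) and the Heavy Ball method (Polyak, 1964) give

$$\kappa^{1/p}\le T_p(\Sigma)\le\sqrt\kappa\qquad(p\ge2). \tag{2}$$

The left side is attained for $\Sigma=\{\mu,L\}$. Arjevani et al. conjectured that the right side is attained for $\Sigma=[\mu,L]$, which is now known (Arjevani and Shamir, 2016; Ugrinovskii et al., 2023). They also exhibited a 3-SCLI that beats Heavy Ball on two short intervals. Their $p$-th root suggests the following question.

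*What law connects the two sides of (2)? That is, given the shape of the spectrum, what is each additional unit of memory worth?*

To our knowledge, only examples and partial results have been published. Sarlette (2014) and Yi et al. (2021) study the subclass of (1) that uses only the latest gradient. Both give numerical examples where four steps beat two, and Yi et al., who solve that subclass for $p\le3$, suggest studying longer memories. Drummond and Duncan (2018) obtain the $p$-th root at the smallest eigenvalue, and control the others by restarting.

Much more is known for *non-stationary* algorithms. Goujaud et al. (2022) exploit gaps by cyclical step sizes. For a fixed number $m$ of intervals with condition numbers $\kappa_i$, Kelner et al. (2022) achieve

$$O\Big(\prod_i\sqrt{\kappa_i}\cdot\ln^{m-1}\kappa\cdot\ln(1/\epsilon)\Big) \tag{3}$$

iterations, and prove a nearly matching lower bound. That bound comes from polynomial approximation, so it does not detect limits on memory or the cost of stationarity.

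We answer the question exactly for every $\Sigma$ and every even $p$. For $m$ intervals with $\kappa_i\ge2$, separated by gaps whose endpoints have ratios $\gamma_1,\dots,\gamma_{m-1}$, the answer has the order

$$T_{2n}(\Sigma)\ \asymp\ \prod_{i=1}^m\sqrt{\kappa_i}\ \cdot\min_{\substack{n_i\in\{1,2,\dots\}\\ \sum(n_i-1)\le n-1}}\ \prod_{i=1}^{m-1}\gamma_i^{1/(2n_i)}\min\{n_i,\,1+\ln\gamma_i\}^2, \tag{4}$$

with constants depending only on $m$. Thus every cluster costs a square root. A gap can be crossed at the price of a higher root, but each gap must be paid for with its own memory.

Our starting point is classical: a stationary method is a rational function that omits $\Sigma$ outside a disc. This viewpoint appears in numerical analysis (Niethammer and Varga, 1983) and in robust control (Tannenbaum, 1980; Blondel, 1994), where it is combined with the Schwarz–Pick lemma. That lemma ignores the degree of the function, which here is the memory. The new ingredient is a counting argument showing that the degree confines the function to a small part of the universal cover of the complement of $\Sigma$.

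Our contributions are as follows.

- We express $T_{2n}(\Sigma)$ as a minimum over trees with $n$ vertices and classify the optimal algorithms (Theorem 5).
- We give closed forms for $p=4$ and any $\Sigma$, and for two intervals and any even $p$ (Corollaries 6 and 7).
- We prove (4), and a version for arbitrary $\Sigma$ (Theorem 8). This identifies the spectra for which $\kappa^{1/p}$ is the right order. It also shows that, for evenly spaced clusters, stationarity squares the logarithmic factor in (3).
- We determine $T_3(\Sigma)$ exactly (Theorem 10).

For odd $p\ge5$ we obtain only the bounds $T_{p+1}\le T_p\le T_{p-1}$. All results concern asymptotic rates on quadratics.

### 1.1 Notation

We write $\mathbb H=\{\operatorname{Re}s>0\}$ and $\mathbb C_\pm=\{\pm\operatorname{Im}z>0\}$. The Riemann sphere is $\hat{\mathbb C}$ and the extended real line is $\hat{\mathbb R}$. Hyperbolic metrics have curvature $-1$, so positive numbers $s<s'$ are at distance $\ln(s'/s)$ in $\mathbb H$. The Schwarz–Pick lemma states that a holomorphic self-map of $\mathbb H$ is either an automorphism or strictly decreases all distances between distinct points. The letter $C$ denotes absolute positive constants.

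## 2 Framework

We first rewrite Heavy Ball in suitable coordinates. We then extend this description to all algorithms of the form (1).

### 2.1 Case Study: The Heavy Ball Method

For an algorithm of rate at most $\rho\in(0,1)$, define

$$t(\eta)=\frac{\eta/\mu-1}{1-\eta/L},\qquad s=\frac{\lambda-\rho}{\lambda+\rho},\qquad R(s)=-t\Big(\frac{q(\lambda)}{r(\lambda)}\Big). \tag{5}$$

The map $-t$ sends $\mu,L,0,\infty$ to $0,\infty,1,\kappa$, respectively. The map $\lambda\mapsto s$ sends the exterior of the disc of radius $\rho$ onto $\mathbb H$. It sends $\infty$ to $1$, and $1$ to $1/T$, where $T=(1+\rho)/(1-\rho)$.

For Heavy Ball, $\ell(\lambda,\mu)=(\lambda-\rho)^2$ and $\ell(\lambda,L)=(\lambda+\rho)^2$. Hence $R(s)=\kappa s^2$, and $R(1/T)=1$ gives $T=\sqrt\kappa$. This function maps $\mathbb H$ conformally onto *two* half-planes glued along the positive axis. We will see that an optimal algorithm with lifting factor $2n$ maps $\mathbb H$ conformally onto $2n$ half-planes glued along gaps.

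### 2.2 Definitions

Let $E=-t(\Sigma)\subset[-\infty,0]$, and note that $0,\infty\in E$. A nonconstant real rational function is *admissible* if it omits $E$ on $\mathbb H$ and is positive on $(0,\infty)$.

**Lemma 1.** *Let $T>1$. Then $T_p(\Sigma)\le T$ if and only if some admissible $R$ of degree at most $p$ satisfies $R(1/T)=1$ and $R(1)=\kappa$.*

*Proof.* The optimal rate is attained. Indeed, the rate is continuous in the coefficients, and a bound on it bounds the coefficients of $\ell(\cdot,\mu)$ and $\ell(\cdot,L)$.

Take an algorithm of rate at most $\rho=(T-1)/(T+1)$. Since $q(1)=0$ and $\ell(1,\mu)\ne0$, we have $r(1)\neq0$. So $q/r$ vanishes at $1$, has a pole at $\infty$, and omits $\Sigma$ for $|\lambda|>\rho$. The function $R$ in (5) therefore takes the required values and omits $E$ on $\mathbb H$. It has no zero or pole on $(0,\infty)$, so it is positive there.

Conversely, given $R$, solve (5) for $q/r$ in lowest terms with $q$ monic. Then $\deg r<\deg q\le p$ and $q(1)=0$. For $\eta\in\Sigma$, the roots of $q-\eta r$ lie in $|\lambda|\le\rho$. Multiplying $q$ and $r$ by $\lambda^{p-\deg q}$ gives the algorithm. ∎

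We also note that $0<\rho_p<1$. Gradient descent gives the upper bound, and rate zero would force $\ell(\cdot,\mu)=\ell(\cdot,L)$, hence $r=0$.

A *gap* is a component of $\hat{\mathbb R}\setminus E$. We call $G_0=(0,\infty)$ the *outer gap*. The other gaps are *inner*. They are the intervals $(-t(\beta),-t(\alpha))$, where $(\alpha,\beta)$ is a component of $[\mu,L]\setminus\Sigma$, and we refer to them by $(\alpha,\beta)$ as well.

A *word* is a finite sequence of gaps with no two consecutive letters equal. For each word $\omega$ take a *tile* $U_\omega$, which is a copy of $\mathbb C_+$ if $\omega$ has even length and of $\mathbb C_-$ otherwise. Whenever $\omega G$ is a word, glue $U_\omega$ to $U_{\omega G}$ along a copy of $G$, called an *edge*.

This gives a Riemann surface $X$ with a projection $\Pi:X\to\hat{\mathbb C}\setminus E$. Each tile has exactly one neighbour across each gap, so $\Pi$ is a covering map. The adjacency graph of the tiles has no cycles. It is a version of the classical line complex (Nevanlinna, 1970).

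The edge between $U_\emptyset$ and $U_{G_0}$ is the *central edge*. Let $\omega^*$ be $\omega$ with an initial $G_0$ deleted if there is one, and added otherwise. Complex conjugation lifts to an involution of $X$ that fixes the central edge pointwise and exchanges $U_\omega$ with $U_{\omega^*}$.

**Definition 2.** A *tree* is a finite nonempty set $\tau$ of words that is closed under deleting the last letter, and in which no word begins with $G_0$. The surface $X_\tau^+$ consists of the tiles $U_\omega$, $\omega\in\tau$, and the edges between them. The surface $X_\tau$ consists of $X_\tau^+$, its mirror image and the central edge.

### 2.3 The Algorithm Specified by a Tree

The next lemma is proved in Appendix B.1 by a standard gluing construction (compare Eremenko and Gabrielov, 2002).

**Lemma 3.** *For every tree $\tau$ there is a conformal bijection $\Phi_\tau:\mathbb C\setminus(-\infty,0]\to X_\tau$ such that $S_\tau=\Pi\circ\Phi_\tau$ is a real rational function of degree $|\tau|$ with $S_\tau(1)=\kappa$. It maps $\mathbb C_+$ onto $X_\tau^+$, and $(0,\infty)$ increasingly onto the central edge.*

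Define the *effective condition number* $\kappa_\tau>1$ by $S_\tau(1/\kappa_\tau)=1$. Equivalently, $\frac12\ln\kappa_\tau$ is the hyperbolic distance in $X_\tau$ between the points $1$ and $\kappa$ of the central edge.

The function $S_\tau(s^2)$ is admissible. By Lemma 1 it yields an algorithm $\mathcal A_\tau$ with lifting factor $2|\tau|$ and rate

$$\rho=\frac{\sqrt{\kappa_\tau}-1}{\sqrt{\kappa_\tau}+1}.$$

If $S_\tau=P/Q$ in lowest terms, its characteristic polynomial is

$$\ell(\lambda,\eta)=\frac{(\lambda+\rho)^{2|\tau|}}{(\kappa-1)Q(1)}\Big[\Big(1-\frac\eta L\Big)P(w)-\Big(1-\frac\eta\mu\Big)Q(w)\Big],\qquad w=\Big(\frac{\lambda-\rho}{\lambda+\rho}\Big)^2. \tag{6}$$

Since $S_\tau^{-1}(E)\subset[-\infty,0]$, all roots have modulus exactly $\rho$, for every $\eta\in\Sigma$. The tree $\{\emptyset\}$ gives Heavy Ball.

## 3 The Optimal Rate

We now show that nothing beats the algorithms $\mathcal A_\tau$, and then compute the optimum in two cases.

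### 3.1 Lower Bound

Let $R$ be admissible. As $\mathbb H$ is simply connected, $R$ has a unique lift $\tilde R:\mathbb H\to X$ that maps $(0,\infty)$ into the central edge.

**Lemma 4.** *If $\deg R\le p$, then $\tilde R(\mathbb H)\subset X_\tau$ for some tree with $2|\tau|\le p+1$.*

*Proof.* Let $D\subset\mathbb H$ be a closed disc. The function $\operatorname{Im}R$ is harmonic and nonconstant near $D$, so it is nonzero at some point of $\partial D$. Parametrize $\partial D$ by a Möbius map from $\hat{\mathbb R}$ that sends $\infty$ to that point. In this parameter $R=F_1/F_2$, with complex polynomials of degree at most $p$. The points where $R$ is real are zeros of the nonzero polynomial $F_1\bar F_2-\bar F_1F_2$, where the bar conjugates coefficients. So there are at most $2p$ of them.

The curve $\tilde R(\partial D)$ can change tile only at these points. It therefore performs a closed walk of length at most $2p$ in the adjacency graph. As the graph has no cycles, every edge the walk crosses is crossed at least twice. Hence it visits at most $p+1$ tiles.

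The interior of $D$ meets no further tile. If it met such a tile $U$, then $D\cap\tilde R^{-1}(U)$ would be a nonempty bounded open set. The function $\operatorname{Im}R$ would be nonzero on this set and zero on its boundary, contradicting the maximum principle. Exhausting $\mathbb H$ by discs, we find that $\tilde R(\mathbb H)$ meets at most $p+1$ tiles.

The set $\tilde R(\mathbb H)$ is open and connected. So the tiles it meets form a connected subgraph, which includes both neighbours of every edge it meets, and in particular $U_\emptyset$ and $U_{G_0}$. By uniqueness of lifts, $\tilde R$ commutes with conjugation. These tiles are therefore indexed by $\tau\cup\tau^*$ for a tree $\tau$, and there are $2|\tau|$ of them. ∎

Suppose in addition that $R(1/T)=1$ and $R(1)=\kappa$. Then

$$\psi(s)=\sqrt{\Phi_\tau^{-1}(\tilde R(s))}$$

maps $\mathbb H$ into itself, fixes $1$, and sends $1/T$ to $1/\sqrt{\kappa_\tau}$. The Schwarz–Pick lemma gives

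$$T\ge\sqrt{\kappa_\tau}. \tag{7}$$

If equality holds, then $\psi$ is an automorphism with two fixed points in $\mathbb H$. It is then the identity, so $R(s)=S_\tau(s^2)$.

### 3.2 Tightness

For $p=2n$, the inequality $2|\tau|\le p+1$ says $|\tau|\le n$. This is exactly the condition under which $\mathcal A_\tau$ fits into the available memory. We arrive at the main result.

**Theorem 5.** *For every compact $\Sigma$ and every $n\ge1$,*

$$\boxed{\,T_{2n}(\Sigma)=\min_{|\tau|\le n}\sqrt{\kappa_\tau}\,}$$

*If $\Sigma$ is not an interval, then every minimizing tree has exactly $n$ words, and the optimal algorithms are exactly the corresponding $\mathcal A_\tau$. In particular, all characteristic roots of an optimal algorithm lie on one circle, for all $\eta\in\Sigma$.*

*Proof.* The algorithms $\mathcal A_\tau$ give the upper bound. Applying (7) to an optimal algorithm gives the lower bound and shows that the minimum is attained. Equality then holds in (7), so $R(s)=S_\tau(s^2)$ for a minimizing tree.

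If $\Sigma$ is not an interval, there are at least two gaps, so every tree can be enlarged by one word. By Schwarz–Pick this strictly decreases $\kappa_\tau$. Hence $|\tau|=n$ and $\deg R=2n$. Thus $q$ and $r$ are coprime, and $R$ determines them. ∎

| **Scheme 1** | Optimal algorithm with lifting factor $2n$ |
|---|---|
| **Given** | the gaps of $\Sigma$ |
| **Compute** | $S_\tau$ and $\kappa_\tau$ for the trees with at most $n$ words |
| **Choose** | a tree with the least $\kappa_\tau$ |
| **Output** | the algorithm with characteristic polynomial (6) |

If $\Sigma$ has finitely many gaps, there are finitely many trees to compare. For an interval the only tree is $\{\emptyset\}$, so $T_p=\sqrt\kappa$ for all $p\ge2$. For $\Sigma=\{\mu,L\}$ the only tree with $n$ words is a path, with $S_\tau(w)=\kappa w^n$, so $T_{2n}=\kappa^{1/(2n)}$. Both sides of (2) are thus special cases.

### 3.3 Closed Forms

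**Corollary 6.** *For an inner gap $(\alpha,\beta)$ put $u=\sqrt{t(\alpha)}$ and $v=1/\sqrt{t(\beta)}$. If $\Sigma$ is not an interval, then*

$$T_4(\Sigma)^2=\min_{(\alpha,\beta)}\ \frac{v\kappa-u+\sqrt{(\kappa+u^2)(1+v^2\kappa)}}{v-u+\sqrt{(1+u^2)(1+v^2)}} .$$

*Proof.* A tree with two words is $\{\emptyset,G\}$ for an inner gap $G$. By the construction in Appendix B.1, the critical values of $S_\tau$ are the endpoints of $G$. Consider

$$S(w)=\frac{(1+uv)w^2+2uw}{2vw+1+uv}.$$

The quadratic equation $S(w)=y$ has discriminant $4(y+u^2)(1+v^2y)$, so $S$ has the same critical values. It also maps $(0,\infty)$ increasingly onto itself.

A rational function of degree two is determined by its critical values up to a Möbius change of variable, and its deck involution exchanges the two preimages of $G_0$. Hence $S_\tau(w)=S(cw)$ for some $c>0$. So $\kappa_\tau$ is the ratio of the positive solutions of $S=\kappa$ and $S=1$. ∎

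Below, $\operatorname{sc}=\operatorname{sn}/\operatorname{cn}$ is the Jacobi elliptic function, and $K,K'$ are the complete elliptic integrals (Akhiezer, 1990).

**Corollary 7.** *Let $\Sigma=[\mu,\alpha]\cup[\beta,L]$ with $\mu<\alpha<\beta<L$. Define $k,k_n,\theta_0,\theta_1\in(0,1)$ by*

$$k^2=1-\frac{t(\alpha)}{t(\beta)},\qquad \frac{K'(k_n)}{K(k_n)}=n\frac{K'(k)}{K(k)},\qquad \operatorname{sc}^2(\theta_jK(k),k)=\frac{\kappa^j}{t(\alpha)}\quad(j=0,1).$$

*Then*

$$T_{2n}(\Sigma)=\frac{\operatorname{sc}(\theta_1K(k_n),k_n)}{\operatorname{sc}(\theta_0K(k_n),k_n)} .$$

*Proof.* The map $z\mapsto t(\alpha)\operatorname{sc}^2(z,k)$ sends the rectangle $(0,K(k))\times(0,K'(k))$ conformally onto $\mathbb C_+$. Its bottom side goes to $G_0$ and its top side to the inner gap. The only tree with $n$ words is a path, so by reflection $X_\tau^+$ is the rectangle $(0,K(k))\times(0,nK'(k))$.

This rectangle is mapped onto $\mathbb C_+$ by $w=\operatorname{sc}^2(zK(k_n)/K(k),k_n)$, which is $\Phi_\tau^{-1}$ up to a positive factor. The points $1$ and $\kappa$ of the central edge are $z=\theta_0K(k)$ and $z=\theta_1K(k)$. ∎

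Up to Möbius maps, $S_\tau$ is here Zolotarev's rational function of degree $n$.

For example, Arjevani et al. (2015) designed their 3-SCLI for $\Sigma=[2,3.5]\cup[98.5,100]$, where its rate is about $0.73$. The formulas above and Theorem 10 give the following optimal rates.

| $p$ | 2 | 3 | 4 | 6 |
|---|---|---|---|---|
| $\rho_p(\Sigma)$ | 0.752 | 0.707 | 0.593 | 0.565 |

## 4 Sharing Memory Among Gaps

We next turn Theorem 5 into an explicit estimate. For an inner gap $G=(\alpha,\beta)$ let $\gamma_G=\beta/\alpha$. An *allocation* $\mathbf n$ assigns an integer $n_G\ge1$ to every inner gap, subject to $\sum_G(n_G-1)\le n-1$. Put

$$B(\mathbf n)=\sqrt\kappa\,\prod_G\gamma_G^{\frac1{2n_G}-\frac12},\qquad W(\mathbf n)=\prod_G\min\{n_G,1+\ln\gamma_G\}^2,$$

and let $j(\mathbf n)$ be the number of gaps with $n_G>1$. The following theorem is proved in Appendix B.2.

**Theorem 8.** *(a) For every compact $\Sigma$ and every $n\ge1$,*

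$$C^{-1}\inf_{\mathbf n}B(\mathbf n)\ \le\ T_{2n}(\Sigma)\ \le\ \inf_{\mathbf n}C^{j(\mathbf n)}B(\mathbf n)W(\mathbf n)\ \le\ (4C)^{n-1}\inf_{\mathbf n}B(\mathbf n).$$

*(b) If $\Sigma$ is a union of $m$ disjoint intervals $[\mu_i,L_i]$ with $\kappa_i=L_i/\mu_i\ge2$, then also*

$$T_{2n}(\Sigma)\ge C^{-m}\min_{\mathbf n}B(\mathbf n)W(\mathbf n).$$

*Hence (4) holds up to a factor $C^{m}$, uniformly in $n$.*

For two such intervals and even $p$, the theorem reads

$$T_p\asymp\sqrt{\kappa_1\kappa_2}\;\gamma^{1/p}\min\{p,1+\ln\gamma\}^2$$

with absolute constants. For three evenly spaced clusters with $\kappa_i=2$, the lifting factors $2,4,6,8$ give the orders $\kappa^{1/2},\kappa^{3/8},\kappa^{1/4},\kappa^{5/24}$.

**Corollary 9.** *(i) Fix an even $p\ge4$. A family of sets $\Sigma$ satisfies $T_p(\Sigma)=O(\kappa^{1/p})$ if and only if there is a constant $M$ such that $\Sigma\subset[\mu,M\mu]\cup[L/M,L]$ for all its members.*

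*(ii) In the setting of Theorem 8(b), up to a factor $C^m$,*

$$\inf_pT_p(\Sigma)\asymp\prod_{i=1}^m\sqrt{\kappa_i}\ \prod_{i=1}^{m-1}(1+\ln\gamma_i)^2 .$$

*This order is reached at $p=2+2\lfloor\ln\kappa\rfloor$.*

*Proof.* (i) Let $p=2n$. An allocation with all $n_G\le n-1$ has $B\ge\kappa^{1/(2n-2)}$. An allocation with $n_G=n$ for some $G$ has $B=\kappa^{1/p}(\kappa/\gamma_G)^{1/2-1/p}$. So $T_p=O(\kappa^{1/p})$ holds exactly when, for each member, either $\kappa$ or some $\kappa/\gamma_G$ is $O(1)$.

(ii) For $N\ge1$ and $l\ge0$ we have $Ne^{l/(4N)}\ge(1+l)/4$. Hence $e^{l/(2N)}\min\{N,1+l\}^2\ge(1+l)^2/16$. This gives the lower bound for even $p$, and for odd $p$ by monotonicity. For the upper bound take $n_i=1+\lfloor\ln\gamma_i\rfloor$. ∎

Take a fixed number $m$ of evenly spaced clusters with $\kappa_i=2$. By (3), a non-stationary algorithm needs $O(\ln^{m-1}\kappa)$ iterations per digit of accuracy. Every algorithm of the form (1) needs $\Omega(\ln^{2m-2}\kappa)$, whatever its memory.

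## Appendix A. Lifting Factor 3

By (2), it suffices to decide whether $T_3\le T$ for $\kappa^{1/3}<T<\kappa^{1/2}$. For such $T$ define the positive numbers

$$A_1=\frac{\sqrt\kappa\,T(T-1)}{T^3-\kappa},\quad A_2=\frac{\sqrt{\kappa T}\,(T^2-1)}{T^3-\kappa},\quad A_3=\frac{T(\kappa-T)}{T^3-\kappa},\quad A_4=\frac{\sqrt T\,(\kappa-T^2)}{T^3-\kappa},$$

$$\theta=\frac{\kappa+T^3}{\sqrt{\kappa T^3}},\qquad U=\big(\sqrt{A_1A_3}+\sqrt{A_2A_4}\big)^2,\qquad V=A_1A_2+A_3A_4+\theta\sqrt{A_1A_2A_3A_4}.$$

Since $\kappa>T^2$, we have $A_1,A_3>1$, and so $U>1$.

**Theorem 10.** *For $\kappa^{1/3}<T<\kappa^{1/2}$, we have $T_3(\Sigma)\le T$ if and only if some inner gap $(\alpha,\beta)$ satisfies*

$$1+\xi\xi'\ \ge\ U(\xi+\xi')+2V\sqrt{\xi\xi'},\qquad\text{where }\ \xi=\frac{t(\alpha)}{\sqrt\kappa},\quad \xi'=\frac{\sqrt\kappa}{t(\beta)} . \tag{8}$$

*Proof.* Rescale the variable in Lemma 1 so that $R(T^{-1/2})=1$ and $R(T^{1/2})=\kappa$. Write $R=\sqrt\kappa\,P/Q$ in lowest terms. Neither polynomial vanishes in $\mathbb H$, so we may take all their coefficients $P_j,Q_j$ $(0\le j\le3)$ to be nonnegative.

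By the Routh–Hurwitz criterion, a nonzero polynomial $\sum_{j\le3}c_js^j$ with $c_j\ge0$ has no zero in $\mathbb H$ if and only if $c_1c_2\ge c_0c_3$. So admissibility means that

$$H(y)=(P_1+yQ_1)(P_2+yQ_2)-(P_0+yQ_0)(P_3+yQ_3)\ge0\quad\text{for all } y\in t(\Sigma)/\sqrt\kappa. \tag{9}$$

At $y=\infty$ this refers to the coefficient of $y^2$. Conversely, (9) suffices for any nonzero $P,Q$ with nonnegative coefficients that satisfy the two interpolation conditions.

These two conditions are linear. Solving them for $P_3$ and $Q_0$ gives

$$\begin{aligned}P_3&=A_1Q_1+A_2Q_2+A_3P_1+A_4P_2+A_5Q_3+A_6P_0,\\ Q_0&=A_4Q_1+A_3Q_2+A_2P_1+A_1P_2+A_6Q_3+A_5P_0,\end{aligned}$$

where $A_5=\sqrt\kappa(T^3-1)/(T^3-\kappa)$ and $A_6=T^{3/2}(\kappa-1)/(T^3-\kappa)$ are positive.

The coefficients $P_1,P_2,Q_1,Q_2$ cannot all vanish, since then $P$ or $Q$ would violate the criterion. Replacing $P_0$ and $Q_3$ by zero and recomputing $P_3,Q_0$ can only increase $H$ on $[0,\infty]$. So we may assume $P_0=Q_3=0$. Then

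$$H(y)=h_0-My+h_2y^2,\qquad h_0=P_1P_2,\quad h_2=Q_1Q_2,\quad M=P_3Q_0-P_1Q_2-P_2Q_1 .$$

Direct expansion gives $A_1^2+A_4^2-1=\theta A_1A_4$ and $A_2^2+A_3^2-1=\theta A_2A_3$. Therefore

$$\begin{aligned}M={}&(A_1A_4Q_1^2+A_2A_3Q_2^2)+(A_1A_4P_2^2+A_2A_3P_1^2)+(A_1A_3+A_2A_4)(h_0+h_2)\\&+(A_1A_2+A_3A_4)(P_1Q_1+P_2Q_2)+\theta\,(A_1A_4P_2Q_1+A_2A_3P_1Q_2)\ >0.\end{aligned}$$

Four applications of the AM–GM inequality yield

$$M\ge U(h_0+h_2)+2V\sqrt{h_0h_2}. \tag{10}$$

All four are equalities when $Q_1=zQ_2$ and $P_2=zP_1$, with $z=\sqrt{A_2A_3/(A_1A_4)}$. So equality in (10) is possible for any prescribed $h_0,h_2\ge0$.

*Sufficiency.* If $\xi=\xi'=0$, then $\Sigma=\{\mu,L\}$, and $R=\kappa s^3$ in Lemma 1 gives $T_3\le\kappa^{1/3}$. Otherwise take $h_0=\xi$ and $h_2=\xi'$ with equality in (10). By (8), $H(y)\ge(y-\xi)(\xi'y-1)$ for $y\ge0$, which gives (9).

*Necessity.* From (10), $U>1$ and $M>0$ we get $H(1)<0$. Hence $H(y)=c(y-x)(x'y-1)$ with $c>0$ and $x,x'\in[0,1)$. Inequality (10) becomes

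$$(1-x)(1-x')\ge(U-1)(x+x')+2V\sqrt{xx'} .$$

By (9), the interval $(x,1/x')$ lies in $(\xi,1/\xi')$ for some inner gap, so $\xi\le x$ and $\xi'\le x'$. The last inequality persists when $x,x'$ are decreased to $\xi,\xi'$, and it then becomes (8). ∎

The proof shows that a gap is useful for $p=3$ only if $\xi,\xi'<1$, that is, only if it contains $\sqrt{\mu L}$. So odd lifting factors do not simply follow Theorem 8 with half-integer allocations.

## Appendix B. Proofs

### B.1 Proof of Lemma 3

For each $\omega\in\tau$ take the closed hemisphere corresponding to $U_\omega$. Glue these along the closures of the edges of $X_\tau^+$, adding one word at a time. Each step glues two closed discs along a proper closed boundary arc. The result is therefore a closed disc $Y$ with interior $X_\tau^+$. Its boundary projects into $\hat{\mathbb R}$ and contains the closure of the central edge.

Glue $Y$ to its mirror image along the whole boundary. We get a topological sphere made of $|\tau|$ upper and $|\tau|$ lower hemispheres. Its projection to $\hat{\mathbb C}$ is a local homeomorphism, except at the endpoints of the edges of $X_\tau^+$. At such a point $2j$ alternating hemispheres meet, for some $j\ge2$, and the projection is topologically $z\mapsto z^j$. So the projection is a branched covering of degree $|\tau|$.

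Pull back the complex structure. By uniformization the sphere is $\hat{\mathbb C}$ and the projection is rational. The mirror symmetry is an anticonformal involution with fixed set $\partial Y$, so we may choose the coordinate in which it is complex conjugation. The projection is then a real rational function $S_\tau$.

After a real Möbius change of coordinate, the central edge is $(0,\infty)$, the function $S_\tau$ increases on it, and $S_\tau(1)=\kappa$. Then $\mathbb C_+$ is $X_\tau^+$, and $\mathbb C\setminus(-\infty,0]$ is $X_\tau$. ∎

### B.2 Proof of Theorem 8

**Logarithmic coordinates.** Use the local coordinate $\zeta=\log\Pi$, taken real on the central edge. The tile $U_\emptyset$ becomes the strip $0<\operatorname{Im}\zeta<\pi$.

For an inner gap $G=(\alpha,\beta)$, let $I_G=(\ln t(\alpha),\ln t(\beta))$. The *leg* of $G$ is the sequence of words $\emptyset,\,G,\,GG_0,\,GG_0G,\dots$. Its tiles are consecutive horizontal strips of height $\pi$. They are glued over $I_G$ at odd multiples of $\pi$, and along the whole line at even multiples.

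Given a tree with $|\tau|\le n$, let $n_G$ be the number of words of this leg that belong to $\tau$. These numbers form an allocation. Conversely, every allocation arises in this way, from a union of initial segments of legs. The surface $X_\tau$ contains the strip $|\operatorname{Im}\zeta|<\pi$ and the rectangles $I_G\times(-n_G\pi,n_G\pi)$.

Let $l_G$ be the length of $I_G\cap(0,\ln\kappa)$. We claim that

$$\sum_G|l_G-\ln\gamma_G|\le\ln16 . \tag{11}$$

Indeed, if $y=\ln t(\eta)$, then $\ln(\eta/\mu)=h(y)$, where $h(y)=\ln\frac{1+e^y}{1+e^y/\kappa}$. We have

$$0<h'<1,\qquad\int_{\mathbb R}h'=\ln\kappa,\qquad \int_0^{\ln\kappa}h'=\ln\frac{(1+\kappa)^2}{4\kappa}\ge\ln\kappa-\ln4 .$$

So $\mathbf 1_{(0,\ln\kappa)}-h'$ has $L^1$ norm at most $\ln16$. Its integral over $I_G$ is $l_G-\ln\gamma_G$, which proves (11).

**The upper bound.** We estimate $\frac12\ln\kappa_\tau$, the hyperbolic distance from $\zeta=0$ to $\zeta=\ln\kappa$, by comparison with subdomains. The strip $|\operatorname{Im}\zeta|<\pi$ shows that the density on the real axis is at most $\frac12$.

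Fix a gap with $N=n_G>1$ and $l=l_G$. We claim that the cost of crossing $I_G\cap(0,\ln\kappa)=(y_0,y_0+l)$ is at most

$$\frac l{2N}+2\ln\min\{N,1+l\}+C. \tag{12}$$

This is clear for $l\le2$. Otherwise put $r_0=\min\{N\pi,l/2\}\ge1$. Moving from $y_0$ to $y_0+1$ costs at most $\frac12$. The disc of radius $r_0$ centred at $y_0+r_0$ lies in the rectangle, so continuing to its centre costs at most $\ln(2r_0-1)$. The same holds at the other end. If $r_0=l/2$, this proves (12).

If $r_0=N\pi$, consider a real point at distance $u\ge N\pi$ from the nearer end. The strip $|\operatorname{Im}\zeta|<N\pi$ has density at least $1/(2N)$, with equality on the real axis. Its hyperbolic disc of radius $u/(2N)$ about our point therefore lies in the rectangle. So the density of $X_\tau$ at that point is at most $\frac1{2N}\coth\frac u{4N}$. The middle part thus costs at most

$$\frac l{2N}+4\int_{\pi/4}^\infty(\coth x-1)\,dx,$$

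which proves (12).

Add (12) over the gaps with $n_G>1$, use density $\frac12$ elsewhere, and apply (11). This gives $\sqrt{\kappa_\tau}\le C^{j(\mathbf n)}B(\mathbf n)W(\mathbf n)$. The last inequality in (a) follows from $n_G^2\le4^{n_G-1}$ and $j(\mathbf n)\le n-1$.

**The lower bound in (a).** Let $\tau$ be any tree with $|\tau|\le n$, and let $\mathbf n$ be its allocation. We use the length–area method (Ahlfors, 1973).

The map $F=\log\Phi_\tau^{-1}$ sends $X_\tau^+$ conformally onto the strip $0<\operatorname{Im}F<\pi$. It sends the segment $0<\zeta<\ln\kappa$ of the central edge to a real segment of length $\ln\kappa_\tau$. Let $g=|dF/d\zeta|$ where $F$ is within distance $\pi$ of that real segment, and $g=0$ elsewhere. Then

$$\iint_{X_\tau^+}g^2=\pi\ln\kappa_\tau+\pi^3/2 . \tag{13}$$

Call a curve in $X_\tau^+$ a *crosscut* if it starts on the segment $0<\zeta<\ln\kappa$ and ends on $\partial Y$ outside the closed central edge. The image of a crosscut under $F$ reaches the line $\operatorname{Im}F=\pi$. So $\int g\,|d\zeta|\ge\pi$ along every crosscut.

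Let $N(y)=n_G$ for $y\in I_G$, and $N(y)=1$ if $y$ lies in no $I_G$. For $0<y<\ln\kappa$, the vertical segment of length $\pi N(y)$ above $y$ is a crosscut. Indeed, it ends either over $E$ or at an edge leading to a tile outside $\tau$. By Cauchy–Schwarz, $\int g^2|d\zeta|\ge\pi/N(y)$ along it. These segments are disjoint, so (13) gives

$$\ln\kappa_\tau+\frac{\pi^2}2\ \ge\ \int_0^{\ln\kappa}\frac{dy}{N(y)}=\ln\kappa-\sum_G\Big(1-\frac1{n_G}\Big)l_G . \tag{14}$$

With (11) and Theorem 5, this completes (a).

**The lower bound in (b).** Every inner gap now has $\alpha\ge2\mu$ and $\beta\le L/2$, so $I_G\subset(0,\ln\kappa)$. Since $h'<1$, each $I_G$ is flanked on both sides by intervals of length $\ln2$ on which $-e^y\in E$. We use these intervals to improve the family of crosscuts.

Fix a gap with $I_G=(y_0,y_0+l)$ and $N=n_G$, and let $r_0=\min\{N\pi,l/2\}$. If $r_0\le\pi$, then $\min\{N,1+l\}\le C$, and we change nothing. Otherwise discard the vertical segments that start in $I_G$ within distance $r_0$ of its ends. This reduces our lower bound on $\iint g^2$ by $2\pi r_0/N\le2\pi^2$.

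Put $c=\ln2/(2\pi)$. For $r\in(\pi,r_0)$ not an odd multiple of $\pi$, choose $\delta\in(0,2\pi)$ such that $r-\delta$ is an odd multiple of $\pi$. Let $\Gamma_r$ be the curve in the leg of $G$ made of two pieces:

1. the quarter circle $y_0+re^{i\varphi}$, $0\le\varphi\le\pi/2$;
2. the straight segment from $y_0+ir$ to $y_0-c\delta+i(r-\delta)$.

The second piece reaches a height that is an odd multiple of $\pi$ only at its endpoint. That endpoint lies over $E$, because $c\delta<\ln2$. So $\Gamma_r$ is a crosscut. We add the mirror-image family at the right end of $I_G$.

All these curves are disjoint from each other and from the remaining vertical segments. They are also disjoint from the curves of other gaps, because they leave the range $\operatorname{Re}\zeta\in I_G$ only in tiles of this leg other than $U_\emptyset$.

The area element swept by $\Gamma_r$ is $\nu\,|d\zeta|\,dr$, where $\nu=1$ on the quarter circle and $\nu=c/\sqrt{1+c^2}$ on the segment. By Cauchy–Schwarz,

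$$\pi^2\le\int_{\Gamma_r}g^2\nu\,|d\zeta|\cdot\int_{\Gamma_r}\frac{|d\zeta|}\nu\le\Big(\frac{\pi r}2+C\Big)\int_{\Gamma_r}g^2\nu\,|d\zeta| .$$

Integrating over $r$, the two new families contribute at least $4\pi\ln r_0-C$ to $\iint g^2$. Also $r_0\ge\min\{N,1+l\}/C$. Thus (14) improves to

$$\ln\kappa_\tau\ \ge\ \ln\kappa-\sum_G\Big(1-\frac1{n_G}\Big)l_G+4\sum_G\ln\min\{n_G,1+l_G\}-Cm .$$

By (11), $\sqrt{\kappa_\tau}\ge C^{-m}B(\mathbf n)W(\mathbf n)$, and Theorem 5 gives the lower bound in (b). Finally, $\kappa=\prod_i\kappa_i\prod_i\gamma_i$ and $j(\mathbf n)<m$, so this bound and the upper bound in (a) give (4). ∎
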